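\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\h}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Polynomially Many Local von Neumann Measurements Determine All Quantum States of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

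\begin{abstract}
We study tomography of an $N$-partite quantum system when every party measures in an orthonormal basis of its own subsystem and all settings are fixed in advance. We prove that $O(r^cN^2)$ generic settings of this kind discriminate any two states of rank at most $r$. Here $c$ is an absolute constant (the proof gives $c=267$), the bound holds for all finite local dimensions and does not depend on them, and there is no exceptional set of states. The same bound holds for the recovery of arbitrary complex matrices of rank at most $r$. With an additional factor logarithmic in the Hilbert space dimension, suitably chosen local settings determine every state of rank at most $r$ among all states.

We also show that a superlinear dependence on the rank is unavoidable. For $N$ qubits and $2\le r\le 2N$, at least $\Omega(rN+r^3)$ local settings are necessary, whereas $4r$ unconstrained bases suffice. All results concern exact outcome probabilities; we do not bound the number of copies.
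\end{abstract}

\tableofcontents

\section{Introduction}

The main theorem of this article is a statement about low-rank matrices. It can be found in Section \ref{secmatrix} and requires no background in quantum mechanics.

Prior information reduces the number of measurements that are needed to identify a quantum state \cite{HMW}. Kech and Wolf \cite{KW} asked how much of this reduction survives when the measurements are constrained too, and they treated two constraints. For states of rank at most $r\le n/2$ in dimension $n$, they proved that $k$ generic von Neumann measurements suffice if $k(n-1)\ge 4r(n-r)-1$. In particular $k=4r$ is enough. On a multipartite system, they proved that the expectation values of $4r(n-r)-1$ generic product observables suffice.

A typical experiment is subject to both constraints at once. Each of $N$ parties measures its subsystem in some basis, and the joint distribution of the outcomes is recorded. We call this a local von Neumann measurement. It yields $n$ probabilities, just as an entangled basis does, so one may hope that few settings are enough. The two results of \cite{KW} do not show this. The first one uses entangled bases. The second one extracts a single number from each setting, and therefore needs a number of settings that is exponential in $N$.

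The guarantees of compressed sensing with Pauli observables \cite{GLFBE,Liu} are exponential in $N$ for the same reason, and the recent copy-efficient protocol of \cite{GGHSS} also draws exponentially many local bases. Small Pauli schemes for pure states of two and three qubits were found in \cite{Ma}. In \cite{PZD,VD}, pure states of $N$ qubits are reconstructed recursively from $2N+1$ local bases, provided that no step of the recursion degenerates. For states of low rank, numerical experiments on a few qubits suggest that a small number of random local bases is sufficient \cite{BDK}. We are not aware of an earlier bound that is polynomial in $r$ and $N$ and holds for all states of rank at most $r$.

Here we prove such a bound. Almost every choice of
\begin{align*}
k=O(r^{267}N^2)
\end{align*}
local von Neumann measurements discriminates any two states of rank at most $r$, whatever the finite local dimensions are. For qubits and $2\le r\le 2N$ we complement this with the lower bound $k=\Omega(rN+r^3)$. Locality therefore does have a price, both in $N$ and in $r$, but the price is polynomial.

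The exponent of $r$ has not been optimized and the implied constant is very large, so the upper bound is not meant as a practical prescription. We do not determine the optimal exponents; in particular the gap between $N$ and $N^2$ remains. As in \cite{KW}, the schemes are not explicit and statistical errors are not considered.

\textit{Outline.} Section \ref{secprelim} introduces local bases and shows that one good scheme makes almost all schemes of the same size good.

In Section \ref{secidea} we explain why a dimension count is of little use for local bases, and we describe the method that replaces it. We also say which of its ingredients come from coding theory and from algebraic complexity theory.

In Section \ref{secmatrix} we state the main theorem, on low-rank matrix recovery, and deduce it from three lemmas.

Section \ref{sectomo} contains the consequences for tomography. They concern states of bounded rank, states with a highly degenerate spectrum, channels of bounded Kraus rank, and uniqueness among all states.

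The lower bounds are proved in Section \ref{seclower}, and the three lemmas in Section \ref{sectech}. The Appendix deals with the meaning of ``almost all''.

\section{Preliminaries}\label{secprelim}

Throughout, $\h=\bigotimes_{i=1}^N\C^{n_i}$ with $n_i\ge2$, and $n=\prod_in_i$. We write $B(\h)$ for the complex vector space of linear operators on $\h$, $\V_R\subseteq B(\h)$ for the operators of rank at most $R$, and $\mathcal S_r(\h)$ for the states of rank at most $r$. The Hilbert--Schmidt norm and the Euclidean norm are both denoted by $\|\cdot\|_2$. For a subspace $L\subseteq B(\h)$ let
\begin{align*}
L^\perp:=\{X\in B(\h):\tr(AX)=0\text{ for all }A\in L\}.
\end{align*}
Logarithms and entropies are taken to base two, $\N$ contains $0$, and $[m]:=\{1,\dots,m\}$.

\subsection*{Local Bases and Measurement Schemes}

It is convenient to allow bases that are not orthogonal. Let $G:=\prod_{i=1}^NGL(n_i,\C)$. We identify $g\in G$ with $g_1\otimes\dots\otimes g_N$ and call it a \emph{local basis}, the basis vectors being its columns. Let $\A_g\subseteq B(\h)$ be the algebra of operators that are diagonal in this basis.

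\begin{definition}
A local scheme of size $k$ is a tuple $M=(g^1,\dots,g^k)\in G^k$. Its measurement map $h_M:B(\h)\to\C^{kn}$ sends $X$ to the diagonals of the matrices $(g^j)^{-1}Xg^j$, $j\in[k]$. The set of local schemes of size $k$ in which all $g^j_i$ are unitary is denoted by $\mathcal M^k_{\mathrm{loc}}(\h)$.
\end{definition}

Note that $\ker h_M=(\sum_j\A_{g^j})^\perp$. The elements of $\mathcal M^k_{\mathrm{loc}}(\h)$ are the $k$-tuples of local von Neumann measurements, and for these $h_M(\varrho)$ is the list of outcome probabilities of the state $\varrho$. ``Almost all'' refers to the Haar measure on the compact group $\mathcal M^k_{\mathrm{loc}}(\h)$.

Following \cite{KW}, we call $M$ \emph{$\mathcal R$-complete} for a set of states $\mathcal R$ if $h_M$ is injective on $\mathcal R$. We call it \emph{stably $\mathcal R$-complete} if all linear maps sufficiently close to $h_M$ are injective on $\mathcal R$.

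\subsection*{Cones}

A \emph{cone} is a non-empty Zariski closed subset of $B(\h)$ that is invariant under multiplication by complex scalars. The set $\V_R$ is a cone. The irreducible components of a cone are cones, since $\C^*$ is connected.

\begin{definition}
A local scheme $M$ detects a cone $\V$ if $\V\cap\ker h_M=\{0\}$. The least size of a local scheme that detects $\V$ is denoted by $\tau(\V)$, with $\tau(\{0\})=0$.
\end{definition}

The algebras $\A_g$ span $B(\h)$, so $\tau(\V)$ is finite.

\begin{lemma}\label{lemgeneric}
Let $\V$ be a cone.
\begin{enumerate}
\item[(a)] If $k\ge\tau(\V)$, almost all $M\in\mathcal M^k_{\mathrm{loc}}(\h)$ detect $\V$.
\item[(b)] $\tau(\V)$ is the maximum of $\tau(\V')$ over the irreducible components $\V'$ of $\V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\{(M,[X])\in G^k\times\mathbb P(\V):h_M(X)=0\}$ is Zariski closed. Since $\mathbb P(\V)$ is projective, its image in $G^k$ is closed as well. Hence the schemes that detect $\V$ form a Zariski open subset of $G^k$, which is non-empty for $k\ge\tau(\V)$. Statement (a) now follows from the Appendix. For (b), note that $G^k$ is irreducible, so that finitely many non-empty open subsets have a common point.
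\end{proof}

\section{The Basic Idea}\label{secidea}

The method of \cite{KW} fixes $X\neq0$, bounds the codimension of the schemes with $h_M(X)=0$, and compares it with the dimension of the set in which $X$ varies. A local von Neumann measurement on $N$ qubits has only $2N$ real parameters, so a non-empty set of such measurements has codimension at most $2N$. The dimension of $\V_R$, on the other hand, is exponential in $N$. A comparison of this kind cannot take advantage of the $2^N$ outcomes.

We shall instead cut $\V_R$ down in stages. In each stage we impose the equations $\tr(AX)=0$ for all $A$ in some subspace $L$. It is enough that $L$ can be measured in a limit.

\begin{definition}
A subspace $L\subseteq B(\h)$ has cost at most $m$ if there is a sequence of local schemes $(g^{1,\nu},\dots,g^{m,\nu})$, $\nu=1,2,\dots$, such that every $A\in L$ is the limit of a sequence $A_\nu\in\sum_{j=1}^m\A_{g^{j,\nu}}$.
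\end{definition}

The cost of a sum of subspaces is at most the sum of their costs. If $L_i\subseteq B(\C^{n_i})$ has cost at most $m_i$ as a subspace of a one-party system, then $\bigotimes_iL_i$ has cost at most $\prod_im_i$. To see this, use all combinations of the one-party bases.

\begin{lemma}\label{lemstep}
If $\V$ is a cone and $L$ has cost at most $m$, then
\begin{align*}
\tau(\V)\le m+\max_{\V'}\tau(\V'),
\end{align*}
where $\V'$ runs over the irreducible components of $\V\cap L^\perp$.
\end{lemma}
\begin{proof}
By Lemma \ref{lemgeneric}(b), some scheme $M'$ of size $\max_{\V'}\tau(\V')$ detects $\V\cap L^\perp$. Let $M_\nu$ be the schemes that exhibit the cost of $L$. Suppose that none of the concatenations $(M_\nu,M')$ detects $\V$. Then there are $X_\nu\in\V$ with $\|X_\nu\|_2=1$ that lie in $\ker h_{M_\nu}\cap\ker h_{M'}$. A subsequence converges to a non-zero $X\in\V\cap\ker h_{M'}$. For $A\in L$ we have $\tr(AX)=\lim\tr(A_\nu X_\nu)=0$ along this subsequence. Thus $X\in\V\cap L^\perp$, which contradicts the choice of $M'$.
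\end{proof}

The lemma allows us to choose the next subspace separately for each surviving component and to pay only for the worst one. This freedom exists only in the proof. The resulting scheme is fixed in advance.

We choose the subspaces as follows. There is a one-parameter family of local bases in which all $n$ basis vectors move along a single irreducible curve. With respect to these bases, a shifted diagonal of $X$ becomes one regular function on that curve. If the shift involves only $d$ parties, this function can be set to zero at cost $3^d(N+1)$. Moreover, a non-zero matrix of rank at most $R$ always has a non-vanishing shifted diagonal with $d\le\log R$.

There are too many such shifts to remove them all, about $\binom N{\log R}$ already for qubits. We therefore give the shifts integer weights of size polynomial in $R$, and in each stage remove only the non-vanishing shifts of least weight. Our main technical result, Lemma \ref{lemweights}, provides weights for which there are never more than polynomially many of these.

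Several ingredients have precedents. The matrix of shifted diagonals is a Dickson matrix of a Kummer extension, and the bound $d\le\log R$ is a form of the minimum distance bound for the rank-metric Reed--Muller codes of Augot, Couvreur, Lavauzelle and Neri \cite{ACLN}. Bases of monomials that are closed under division, and weights that isolate monomials, are standard tools in polynomial identity testing \cite{AFGS,AGKS}. There they lead to bounds with exponent $O(\log\log R)$ \cite{FSS,GKS}. Polynomial hitting sets for polynomials with few partial derivatives were recently obtained from Wronskians \cite{BLMSSS}. We cannot use these. In our setting only the zero pattern of the coefficient matrix is translation invariant, and only single coefficients are known to have small cost. Lemma \ref{lemweights} uses nothing but the zero pattern.

\section{Low-Rank Matrix Recovery with Local Bases}\label{secmatrix}

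For positive integers $R$ and $N$ put
\begin{align*}
K(R,N):=\max\{R,2^{32}\}^{267}\,N^2 .
\end{align*}

\begin{theorem}[Low-Rank Matrix Recovery with Local Bases]\label{thmmain}
Let $k\ge K(R,N)$. For almost all $M\in\mathcal M^k_{\mathrm{loc}}(\h)$, the kernel of $h_M$ contains no non-zero complex matrix of rank at most $R$. In particular, if $k\ge K(2r,N)$, then $h_M$ is injective on $\V_r$ for almost all $M\in\mathcal M^k_{\mathrm{loc}}(\h)$.
\end{theorem}

The proof rests on three lemmas, which we state now and prove in Section \ref{sectech}.

\subsection*{A Curve of Local Bases}

Consider the affine curve
\begin{align*}
\Gamma:=\{x\in(\C^*)^N:\ x_1^{n_1}+1=x_2^{n_2}+2=\dots=x_N^{n_N}+N\}
\end{align*}
and let $t(x)$ be the common value of these expressions. Put $\omega_j:=e^{2\pi\mathrm i/n_j}$. A vector $s\in\Z^N$ acts on $\Gamma$ by $\omega^sx:=(\omega_1^{s_1}x_1,\dots,\omega_N^{s_N}x_N)$.

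The map $t:\Gamma\to\C-[N]$ is an unramified covering of degree $n$ whose fibres are the orbits of this action. A small loop around $t=i$ multiplies $x_i$ by $\omega_i$ and fixes the other coordinates. So the monodromy is transitive. Hence $\Gamma$ is smooth and connected, and therefore irreducible.

Define a column vector and a row vector by
\begin{align*}
\xi(x):=\bigotimes_{i=1}^N(1,x_i,\dots,x_i^{n_i-1})^T,\qquad
\eta(x):=\frac1n\bigotimes_{i=1}^N(1,x_i^{-1},\dots,x_i^{-(n_i-1)}).
\end{align*}
As $x$ runs through a fibre of $t$, the vectors $\xi(x)$ form a local basis and the $\eta(x)$ form its dual basis. For $s\in\Z^N$ let
\begin{align*}
c_s(X,x):=\eta(x)\,X\,\xi(\omega^sx),\qquad L_s:=\spn\{\xi(\omega^sx)\eta(x):x\in\Gamma\}.
\end{align*}
Thus $X\in L_s^\perp$ if and only if $c_s(X,\cdot)$ vanishes on $\Gamma$. We write $|s|$ for the number of non-zero entries of $s$.

\begin{lemma}\label{lemcost}
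$L_s$ has cost at most $3^{|s|}(N+1)$.
\end{lemma}

\subsection*{The Shifts of a Cone}

For a cone $\V$ let
\begin{align*}
\Sigma(\V):=\{s\in\N^N:\V\not\subseteq L_s^\perp\}.
\end{align*}
This set can only shrink when $\V$ shrinks.

\begin{definition}
A set $\Sigma\subseteq\N^N$ has width at most $R$ if there are no $u^1,\dots,u^{R+1}$ and $v^1,\dots,v^{R+1}$ in $\N^N$ such that $u^a+v^a\in\Sigma$ for all $a$, and $u^b+v^a\notin\Sigma$ for all $a<b$.
\end{definition}

Fix $R$ and put $\lambda:=\log R$. A \emph{letter} of party $i$ is a vector $pe_i\in\N^N$ with $1\le p\le R-1$, where $e_i$ is the $i$-th unit vector. For a set $J$ of letters let
\begin{align*}
\Omega(J):=\{s\in\N^N:\ |s|\le\lambda,\text{ and }s_ie_i\in J\text{ whenever }s_i\ne0\}.
\end{align*}
A function $w:J\to\N$ is extended to $\Omega(J)$ by $w(s):=\sum_{i:s_i\neq0}w(s_ie_i)$.

\begin{lemma}\label{lempivot}
To every irreducible cone $\{0\}\ne\V\subseteq\V_R$ one can assign a set $J(\V)$ of at most $R$ letters and an integer $0\le\Phi(\V)<2R^2N$ such that the following holds.
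\begin{enumerate}
\item[(a)] $\Sigma(\V)$ has width at most $R$.
\item[(b)] $\Sigma(\V)\cap\Omega(J(\V))$ is not empty.
\item[(c)] If $\{0\}\neq\V'\subseteq\V$ is an irreducible cone, then $\Phi(\V')\le\Phi(\V)$. In case of equality, $J(\V')=J(\V)$.
\end{enumerate}
\end{lemma}

In the next lemma it is essential that $w$ is chosen before $\Sigma$.

\begin{lemma}\label{lemweights}
Let $R\ge2^{32}$ and let $J$ be a set of at most $R$ letters. There is a function $w:J\to[R^{213}]$ with the following property. If $\Sigma\subseteq\N^N$ has width at most $R$ and meets $\Omega(J)$, then $w$ attains its minimum on $\Sigma\cap\Omega(J)$ in at most $R^{50}$ points.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Since $\V_R$ grows with $R$, we may assume $R\ge2^{32}$. By Lemma \ref{lemgeneric}(a) it suffices to show that $\tau(\V_R)\le R^{267}N^2$.

For every set $J$ of at most $R$ letters, fix a function $w_J$ as in Lemma \ref{lemweights}. Its values on $\Omega(J)$ lie between $0$ and $W:=\lfloor\lambda R^{213}\rfloor$. Let $\{0\}\ne\V\subseteq\V_R$ be an irreducible cone and $J=J(\V)$. Let $\mu(\V)$ be the minimum of $w_J$ on $\Sigma(\V)\cap\Omega(J)$, which exists by Lemma \ref{lempivot}(b), and put
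\begin{align*}
\Psi(\V):=(W+1)\Phi(\V)+W+1-\mu(\V),\qquad\Psi(\{0\}):=0 .
\end{align*}
Then $1\le\Psi(\V)\le2R^2N(W+1)$.

Let $L$ be the sum of the spaces $L_s$ over all $s\in\Sigma(\V)\cap\Omega(J)$ with $w_J(s)=\mu(\V)$. By Lemmas \ref{lemcost}, \ref{lempivot}(a) and \ref{lemweights}, the cost of $L$ is at most
\begin{align*}
m:=R^{50}\,3^{\lfloor\lambda\rfloor}(N+1).
\end{align*}
We claim that $\Psi(\V')<\Psi(\V)$ for every irreducible component $\V'$ of $\V\cap L^\perp$. This is clear if $\V'=\{0\}$ or $\Phi(\V')<\Phi(\V)$. Otherwise, Lemma \ref{lempivot}(c) gives $\Phi(\V')=\Phi(\V)$ and $J(\V')=J$. The set $\Sigma(\V')$ is contained in $\Sigma(\V)$ and contains none of the shifts that make up $L$. Hence $\mu(\V')>\mu(\V)$, which proves the claim.

By Lemma \ref{lemstep} and induction on $\Psi$, we obtain $\tau(\V)\le m\Psi(\V)$ for all irreducible cones $\V\subseteq\V_R$. Using Lemma \ref{lemgeneric}(b), $3^\lambda\le R^{1.6}$ and $\lambda\ge32$, we conclude that
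\begin{align*}
\tau(\V_R)\le 2R^{51.6}N\cdot2R^2N\cdot2\lambda R^{213}=8\lambda R^{266.6}N^2\le R^{267}N^2 .
\end{align*}
The second statement of the theorem follows because a difference of two elements of $\V_r$ lies in $\V_{2r}$.
\end{proof}

\begin{remark}
For small $R$ it is better to do without Lemma \ref{lemweights} and to take $L=\sum_{s\in\Omega(J)}L_s$. Then $\Phi$ drops in every step, by Lemma \ref{lempivot}(b) and (c). Hence the theorem also holds with $K(R,N)$ replaced by
\begin{align*}
2R^2N(N+1)\sum_{0\le d\le\log R}3^d\binom Rd .
\end{align*}
This expression has no large constant, but it is not polynomial in $R$.
\end{remark}

\section{Quantum Tomography with Local von Neumann Measurements}\label{sectomo}

\subsection*{States of Bounded Rank and Stability}

\begin{theorem}\label{thmstates}
If $k\ge K(2r,N)$, almost all $M\in\mathcal M^k_{\mathrm{loc}}(\h)$ are stably $\mathcal S_r(\h)$-complete.
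\end{theorem}
\begin{proof}
By Theorem \ref{thmmain}, almost all $M$ detect $\V_{2r}$. For such an $M$, compactness of the unit sphere gives $\gamma>0$ with $\|h_M(X)\|_2\ge\gamma\|X\|_2$ for all $X\in\V_{2r}$. Every linear map within distance $\gamma/2$ of $h_M$ in operator norm satisfies the same inequality with $\gamma/2$. Differences of states in $\mathcal S_r(\h)$ lie in $\V_{2r}$.
\end{proof}

The constant $\gamma$ depends on $M$, and we give no estimate for it.

\begin{corollary}
Let $\alpha\ge0$ and let $\mathcal R$ be the set of states that have the eigenvalue $\alpha$ with multiplicity at least $n-r$. If $k\ge K(2r,N)$, almost all $M\in\mathcal M^k_{\mathrm{loc}}(\h)$ are stably $\mathcal R$-complete.
\end{corollary}
\begin{proof}
Differences of elements of $\mathcal R$ lie in $\V_{2r}$, so the previous proof applies.
\end{proof}

For a channel $T$ on $B(\h)$, a local setting is a pair of orthonormal local bases. Every vector $\varphi$ of the first basis is used as an input, and the output is measured in the second basis. This gives the numbers $\psi^\dagger T(\varphi\varphi^\dagger)\psi$, where $\psi$ runs over the second basis.

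\begin{corollary}
If $k\ge K(2r,2N)$, almost all $k$-tuples of local settings discriminate any two channels on $B(\h)$ of Kraus rank at most $r$.
\end{corollary}
\begin{proof}
The Choi matrix of $T$ acts on the $2N$-partite space $\h\otimes\h$, and its rank is the Kraus rank of $T$. Its diagonal entry at $\bar\varphi\otimes\psi$ is $\psi^\dagger T(\varphi\varphi^\dagger)\psi$. Now apply Theorem \ref{thmmain}.
\end{proof}

\subsection*{Uniqueness among All States}

A scheme may be $\mathcal S_r(\h)$-complete and still confuse a state of rank $r$ with one of higher rank. This can be excluded by merging blocks step by step, an arrangement that we borrow from the recursions for pure states in \cite{PZD,VD}. Put $\ell:=\sum_i\lceil\log n_i\rceil$. Then $\ell\le2\log n$, and $\ell=N$ for qubits.

\begin{theorem}\label{thmstrict}
Let $k=1+\ell K(3r,N)$. There is $M\in\mathcal M^k_{\mathrm{loc}}(\h)$ such that, for every $\varrho\in\mathcal S_r(\h)$ and every state $\sigma$ of arbitrary rank, $h_M(\sigma)=h_M(\varrho)$ implies $\sigma=\varrho$.
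\end{theorem}
\begin{proof}
The partition of $[n_i]$ into singletons can be turned into the trivial partition in $\lceil\log n_i\rceil$ steps, each of which merges disjoint pairs of parts. Do this for one party after the other. We obtain orthogonal decompositions $\mathcal P_0,\dots,\mathcal P_\ell$ of $\h$ into blocks of the form $\bigotimes_i\C^{I_i}$ with $I_i\subseteq[n_i]$. The blocks of $\mathcal P_0$ are one-dimensional, and $\mathcal P_\ell=\{\h\}$. Every block of $\mathcal P_j$ is a sum of at most two blocks of $\mathcal P_{j-1}$.

For each $j\in[\ell]$ draw $K(3r,N)$ local bases, using independent Haar distributed unitaries on the spaces $\C^{I_i}$ that belong to $\mathcal P_j$. Apply Theorem \ref{thmmain} to each block, ignoring the parties with $|I_i|=1$. Almost surely, the basis vectors inside each block detect all operators of rank at most $3r$ on that block. Let $M$ consist of such bases for all $j$, together with the standard basis.

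Suppose $h_M(\sigma)=h_M(\varrho)$. We show by induction on $j$ that $\varrho$ and $\sigma$ have the same compression to every block of $\mathcal P_j$. For $j=0$ this follows from the standard basis. For $j\ge1$, the compression of $\sigma$ to a block of $\mathcal P_j$ is positive semidefinite. It has at most two diagonal blocks, and they have rank at most $r$ by the induction hypothesis. So its rank is at most $2r$. The compression of $\varrho-\sigma$ thus has rank at most $3r$ and must vanish. The case $j=\ell$ is the assertion.
\end{proof}

For such a scheme, $\varrho$ is the only solution of the semidefinite feasibility problem $\sigma\ge0$, $h_M(\sigma)=h_M(\varrho)$. In the terminology of \cite{BDK}, the scheme is rank-$r$ strictly-complete with an empty failure set.

\section{Lower Bounds}\label{seclower}

Some dependence on $N$ is necessary, for all local dimensions and already for $r=1$. Given $k\le N$ local von Neumann measurements, let $a_j,b_j$ be two vectors of the basis that party $j$ uses in the $j$-th measurement. For $j>k$ take any orthonormal pair. Then the pure states $(\bigotimes_ja_j\pm\bigotimes_jb_j)/\sqrt2$ have the same statistics in all $k$ measurements.

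For higher rank there is a further obstruction. It comes from the fact that cubic polynomials have many coefficients but few partial derivatives, which is familiar from the theory of compressed algebras \cite{Iarrobino}.

\begin{theorem}\label{thmlower}
Let $\h=(\C^2)^{\otimes N}$, $2\le r\le2N$ and $q:=\lfloor r/2\rfloor$. If $M\in\mathcal M^k_{\mathrm{loc}}(\h)$ is $\mathcal S_r(\h)$-complete, then
\begin{align*}
k\ge q(N-q+1)+\binom q3=\Omega(rN+r^3).
\end{align*}
\end{theorem}
\begin{proof}
Let $E:=|0\rangle\langle1|$ and $Z:=|0\rangle\langle0|-|1\rangle\langle1|$. Let $\mathcal F$ be the family of subsets of $[N-1]$ that consists of
\begin{itemize}
\item the subsets of $[q-1]$ with at most three elements, and
\item the sets $\{j\}$ and $\{i,j\}$ with $1\le i<q\le j\le N-1$.
\end{itemize}
Then $|\mathcal F|=q+\binom q3+q(N-q)$, which is the asserted bound. For $z\in\C^{\mathcal F}$ define an operator on the first $N-1$ qubits by
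\begin{align*}
P_z:=\sum_{S\in\mathcal F}z_S\bigotimes_{i\in S}Z\otimes\bigotimes_{i\notin S}E,
\end{align*}
where the factors are put in their natural order. The map $z\mapsto P_z$ is injective.

Label a row of $P_z$ by the set $U$ of qubits where its index is $1$, and a column by the set $V$ of qubits where its index is $0$. The entry $(U,V)$ vanishes unless $U$ and $V$ are disjoint and $U\cup V\in\mathcal F$. In that case $U$ or $V$ is one of the $q$ sets $\emptyset,\{1\},\dots,\{q-1\}$. So $q$ rows and $q$ columns cover all non-zero entries, and $P_z$ has rank at most $2q\le r$.

Both $E$ and $Z$ are traceless. Therefore exchanging the two basis vectors of one qubit changes the sign of a diagonal entry of $P_z$, in any orthonormal local basis. Consequently the vanishing of the whole diagonal in one such basis is a single linear condition on $z$.

If $k<|\mathcal F|$, there is thus $P_z\neq0$ whose diagonal vanishes in all $k$ bases of the first $N-1$ qubits. Then $X:=P_z\otimes E+P_z^\dagger\otimes E^\dagger$ is hermitian and $h_M(X)=0$. Its non-zero eigenvalues are the non-zero singular values of $P_z$ and their negatives. Hence the positive and negative parts of $X$ have equal trace and rank at most $r$. After normalization they are two distinct states that $M$ does not discriminate.
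\end{proof}

In particular, no bound of the form $O(r\log n)$ can hold for local bases. For $r=2N$, order $N^3$ local bases are necessary, whereas $8N$ unconstrained bases suffice for large $N$ by \cite{KW}.

\section{Technical Results}\label{sectech}

\subsection*{Proof of Lemma \ref{lemcost}}

For $t\in\C-[N]$, define operators on $\C^{n_i}$ by
\begin{align*}
S_i(t)(y_0,\dots,y_{n_i-1})^T&:=(y_1,\dots,y_{n_i-1},(t-i)y_0)^T,\\
Z_i&:=\operatorname{diag}(1,\omega_i,\dots,\omega_i^{n_i-1}).
\end{align*}
The operator $S_i(t)$ has the $n_i$ distinct non-zero eigenvalues $x_i$ with $x_i^{n_i}=t-i$, and its eigenvectors are $(1,x_i,\dots,x_i^{n_i-1})^T$. Let $\A_i(t)$ be the algebra of operators that are diagonal in this basis. It is spanned by the powers $S_i(t)^j$ with $0\le j<n_i$, and it contains all integer powers of $S_i(t)$. Put $\A(t):=\bigotimes_i\A_i(t)$.

For $0\le j<n_i$, the entries of $S_i(t)^j$ are polynomials in $t$ of degree at most one. So $\A(t)$ is spanned by matrix polynomials of degree at most $N$. Fix distinct points $t_0,\dots,t_N\in\C-[N]$. Lagrange interpolation gives $\A(t)\subseteq\sum_l\A(t_l)$ for all $t$. Since $\xi(x)\eta(x)\in\A(t(x))$ and $\xi(\omega^sx)=(\bigotimes_iZ_i^{s_i})\xi(x)$, we find
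\begin{align*}
L_s\subseteq\sum_{l=0}^N\ \bigotimes_{i=1}^NZ_i^{s_i}\A_i(t_l).
\end{align*}

If $n_i$ divides $s_i$, the $i$-th factor has cost at most one. It remains to show that it has cost at most three otherwise. We drop $i$ and $t_l$ from the notation and write $\sigma$ for $s_i$, so that $\omega^\sigma\ne1$. From $SZ=\omega ZS$ we get
\begin{align*}
[Z^\sigma,S^j]=(1-\omega^{j\sigma})Z^\sigma S^j,\qquad
[Z^\sigma S,S^{j-1}]=(1-\omega^{(j-1)\sigma})Z^\sigma S^j .
\end{align*}
The two prefactors cannot both vanish. Hence $Z^\sigma\A\subseteq[Z^\sigma,\A]+[Z^\sigma S,\A]$. For any matrices $A$ and $B$,
\begin{align*}
[B,A]=\lim_{\nu\to\infty}\nu\left((1+B/\nu)A(1+B/\nu)^{-1}-A\right).
\end{align*}
So it suffices to use the eigenbasis of $S$ and its images under $1+Z^\sigma/\nu$ and $1+Z^\sigma S/\nu$, for large $\nu$. \qed

\subsection*{Proof of Lemma \ref{lempivot}}

The variety $\V\times\Gamma$ is irreducible. Let $F$ be its function field, and define a matrix over $F$ by
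\begin{align*}
D_{u,v}(X,x):=\eta(\omega^{-v}x)\,X\,\xi(\omega^ux)=c_{u+v}(X,\omega^{-v}x),\qquad u\in\N^N,\ v\in\Z^N .
\end{align*}
All its minors of size $R+1$ vanish at every point of $\V\times\Gamma$, so $D$ has rank at most $R$. Since $x\mapsto\omega^{-v}x$ is an automorphism of $\Gamma$, we have
\begin{align}\label{eqpattern}
D_{u,v}\ne0\iff u+v\in\Sigma(\V)\qquad(u,v\in\N^N).
\end{align}
A violation of (a) would give a triangular submatrix of size $R+1$ with non-zero diagonal. This proves (a).

Order $\N^N$ first by the sum of the entries and then lexicographically. This order is invariant under translations, and every element has finitely many predecessors. Call $u$ a \emph{pivot} if row $u$ of $D$ is not in the $F$-span of the earlier rows. The pivot rows are linearly independent, so there are at most $R$ pivots. Let $J(\V)$ be the set of letters that are pivots.

Let $e\in\N^N$. The substitution $x\mapsto\omega^ex$ is an automorphism of $F$ that sends $D_{u,v}$ to $D_{u+e,v-e}$. Suppose that row $u$ is a linear combination of rows $u'<u$. Applying the automorphism and relabelling the columns, we see that row $u+e$ is a linear combination of the rows $u'+e<u+e$. Consequently, every element of $\N^N$ that is entrywise below a pivot is itself a pivot.

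The set $\Sigma(\V)$ is not empty. Indeed, a non-zero $X$ has a non-zero matrix element with respect to the dual bases $\xi,\eta$ of a fibre of $t$. Let $s$ be the least element of $\Sigma(\V)$. By \eqref{eqpattern}, $D_{s,0}$ is the first non-zero entry of column $0$, so $s$ is a pivot. All $\prod_i(s_i+1)$ vectors entrywise below $s$ are then pivots, and thus $\prod_i(s_i+1)\le R$. It follows that $|s|\le\lambda$ and that $s_ie_i\in J(\V)$ whenever $s_i\ne0$. This proves (b).

Finally, for a letter $a$, let $\rho_<(a)$ and $\rho_\le(a)$ be the ranks of the sets of rows $u<a$ and $u\le a$, respectively. Put
\begin{align*}
\Phi(\V):=\sum_a\big(\rho_<(a)+\rho_\le(a)\big).
\end{align*}
There are $(R-1)N$ letters, so $\Phi(\V)<2R^2N$. A minor that vanishes on $\V\times\Gamma$ also vanishes on $\V'\times\Gamma$. Hence none of the ranks increases when we pass from $\V$ to $\V'$, and if $\Phi(\V')=\Phi(\V)$, none of them changes. A letter $a$ is a pivot exactly if $\rho_<(a)<\rho_\le(a)$, and so (c) follows. \qed

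\subsection*{Proof of Lemma \ref{lemweights}}

Throughout this subsection $R\ge2^{32}$, $\lambda=\log R\ge 32$ and $|J|\le R$. A \emph{box} is a product $A=A_1\times\dots\times A_d$ of pairwise disjoint non-empty subsets of $J$. Given $w:J\to\N$, the weight $w(y)$ of a tuple $y$ of letters is the sum of the weights of its entries.

The proof plays two facts against each other. For a suitable $w$, a random tuple of constant weight that has large entropy must have strongly dependent entries. On the other hand, small width forces the entries of a random tuple of least weight to be only weakly dependent. We begin with the choice of $w$.

\begin{lemma}\label{lemlevel}
There is $w:J\to[R^{213}]$ with the following property. If $A$ is a box and $\mathcal D\subseteq A$ is a set of at most $R^{49}$ tuples of equal weight, then $|\mathcal D|\le|A|^{1/2}$.
\end{lemma}
\begin{proof}
For a tuple $y$, let $1_y\in\mathbb R^J$ be the indicator vector of its entries. For a box $B$ put
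\begin{align*}
\|B\|:=\sum_c|B_c|,\qquad V(B):=\spn\{1_y-1_{y'}:\ y,y'\in B,\ w(y)=w(y')\}.
\end{align*}
We first show that some $w$ satisfies
\begin{align}\label{eqrelations}
\dim V(B)\le\|B\|/16\quad\text{for all boxes $B$ with $\|B\|\ge2$ and $|B|\le R^{98}$.}
\end{align}
Choose the values of $w$ independently and uniformly from $[R^{213}]$. Fix such a box, and put $m=\|B\|$ and $\nu=\lfloor m/16\rfloor+1$. If $B$ violates \eqref{eqrelations}, then $w$ is orthogonal to $\nu$ linearly independent vectors $1_y-1_{y'}$ with $y,y'\in B$. There are at most $R^{196\nu}$ choices of these vectors, and for each choice the probability is at most $R^{-213\nu}$. So $B$ violates \eqref{eqrelations} with probability at most $R^{-17\nu}\le R^{-17m/16}\le(4R)^{-m}$.

A box with $\|B\|=m$ is specified by a list of $m$ letters and the places where a new factor begins. Hence there are at most $(2R)^m$ such boxes. Since $\sum_{m\ge2}2^{-m}<1$, there is a $w$ that satisfies \eqref{eqrelations}.

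Fix this $w$, and suppose that $\mathcal D\subseteq A$ contradicts the lemma. Among the boxes $B\subseteq A$ choose one that maximizes $|\mathcal D\cap B|/|B|^{1/2}$, and replace $\mathcal D$ by $\mathcal D\cap B$. Then $|\mathcal D|>|B|^{1/2}$, and in particular $1<|B|<R^{98}$. Delete the factors of size one, and order the remaining ones so that their sizes $b_c:=|B_c|$ satisfy $b_1\ge\dots\ge b_d\ge2$.

Define a graph on $B_c$ by joining two distinct letters if they are the $c$-th entries of two tuples in $\mathcal D$ that agree in their first $c-1$ entries. Let $E_c$ be the set of non-isolated vertices, and $\epsilon_c:=|E_c|/b_c$.

Let $Y$ be uniformly distributed on $\mathcal D$. The maximality of $B$ gives $\Pr(Y_c\in E_c)\le\sqrt{\epsilon_c}$. Whenever the values of $Y_1,\dots,Y_{c-1}$ do not determine $Y_c$, we have $Y_c\in E_c$. By the chain rule for the Shannon entropy $H$,
\begin{align}\label{eqchain}
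\log|\mathcal D|=\sum_cH(Y_c\mid Y_1,\dots,Y_{c-1})\le\sum_c\sqrt{\epsilon_c}\,\log b_c .
\end{align}

A spanning forest of the graph on $B_c$ has at least $|E_c|/2$ edges. For each of them pick two tuples $y,y'\in\mathcal D$ that give rise to it, and form the vector $1_y-1_{y'}$. These vectors vanish on $B_1\cup\dots\cup B_{c-1}$, and their restrictions to $B_c$ are linearly independent. So the vectors obtained for all $c$ together are linearly independent. For any $j\in[d]$, those with $c\ge j$ belong to $V(B_j\times\dots\times B_d)$. Thus \eqref{eqrelations} yields
\begin{align}\label{eqtails}
\sum_{c\ge j}\big(|E_c|-b_c/8\big)\le0\qquad\text{for all }j\in[d].
\end{align}

The numbers $\theta_c:=\log(2b_c)/b_c$ are non-decreasing in $c$. Put $\theta_0:=0$, multiply \eqref{eqtails} by $\theta_j-\theta_{j-1}$ and sum over $j$. This gives the middle inequality in
\begin{align*}
\sum_c\epsilon_c\log b_c\le\sum_c\epsilon_c\log(2b_c)\le\frac18\sum_c\log(2b_c)\le\frac14\log|B| .
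\end{align*}
By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eqchain} is at most $\frac12\log|B|$. This contradicts $|\mathcal D|>|B|^{1/2}$.
\end{proof}

From now on $w$ is the function of Lemma \ref{lemlevel}. We need that lemma in terms of entropy.

\begin{corollary}\label{corentropy}
Let $Y=(Y_1,\dots,Y_d)$ be a random element of a box. If $Y$ takes at most $R^{49}$ values and all of them have the same weight, then
\begin{align*}
H(Y)\le\frac34\sum_{c=1}^dH(Y_c)+4d .
\end{align*}
\end{corollary}
\begin{proof}
Let $p_c$ be the distribution of $Y_c$, and $l_c:=\lfloor-\log p_c(Y_c)\rfloor+1$. Then $l_c$ is a positive integer with $\E l_c\le H(Y_c)+1$. At most $2^l$ letters give rise to the value $l_c=l$. Conditioned on $l_1,\dots,l_d$, the tuple $Y$ therefore lies in a box of size at most $2^{\sum_cl_c}$, and Lemma \ref{lemlevel} gives
\begin{align*}
H(Y\mid l_1,\dots,l_d)\le\frac12\sum_c\E l_c .
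\end{align*}
Gibbs' inequality for the distribution $(2^{1/4}-1)2^{-l/4}$ on the positive integers shows that $H(l_c)\le\frac14\E l_c+3$. Adding these bounds gives $H(Y)\le\frac34\sum_c\E l_c+3d$, which implies the assertion.
\end{proof}

Now let $\Sigma$ be as in Lemma \ref{lemweights}, and let $\mu$ be the minimum of $w$ on $\Sigma\cap\Omega(J)$. Call a box \emph{separated} if it has at most $\lambda$ factors and no party has letters in two different factors. We identify a tuple in a separated box with the sum of its entries, which is an element of $\Omega(J)$ of the same weight. For a separated box $A$ let
\begin{align*}
\mathcal C(A):=\{y\in A:\ y\in\Sigma,\ w(y)=\mu\}.
\end{align*}
For $T\subseteq[d]$ we write $y_T$ for the entries of $y$ indexed by $T$, and $T^c:=[d]-T$.

\begin{lemma}\label{lemmutual}
Let $A$ be a separated box with $d$ factors such that $1\le|\mathcal C(A)|\le R^{49}$. If $Y$ is uniformly distributed on $\mathcal C(A)$, then for all $T\subseteq[d]$
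\begin{align*}
H(Y_T)+H(Y_{T^c})-H(Y)\le2\lambda .
\end{align*}
\end{lemma}
\begin{proof}
Write $\mathcal C=\mathcal C(A)$. For $y\in\mathcal C$, let $p(y)$ be the number of $y'\in\mathcal C$ with $y'_T=y_T$, and let $q(y)$ be the number of $y'\in\mathcal C$ with $y'_{T^c}=y_{T^c}$. We claim that for all $\alpha,\beta\ge1$
\begin{align}\label{eqdegrees}
|\{y\in\mathcal C:\ p(y)\le\alpha,\ q(y)\le\beta\}|\le R\alpha\beta .
\end{align}

Choose $y^1$ in this set such that $w(y^1_T)$ is maximal. Remove from the set all $y$ with $(y_T,y^1_{T^c})\in\mathcal C$. This removes $y^1$, and it removes at most $\alpha\beta$ tuples: there are at most $\beta$ possibilities for $y_T$, and each occurs at most $\alpha$ times in the set. Repeat the procedure with the remaining tuples to obtain $y^2,y^3,\dots$, until nothing is left.

For $a<b$, the tuple $(y^b_T,y^a_{T^c})\in A$ is not in $\mathcal C$, and its weight is at most $w(y^a)=\mu$. By the minimality of $\mu$, it is not in $\Sigma$. Since $\Sigma$ has width at most $R$, the procedure stops after at most $R$ steps. This proves \eqref{eqdegrees}.

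By Jensen's inequality,
\begin{align*}
H(Y_T)+H(Y_{T^c})-H(Y)=\E\log\frac{|\mathcal C|}{p(Y)q(Y)}\le\log\sum_{y\in\mathcal C}\frac1{p(y)q(y)} .
\end{align*}
Group the terms of the sum according to $\lfloor\log p(y)\rfloor$ and $\lfloor\log q(y)\rfloor$. There are at most $(50\lambda)^2$ groups, and by \eqref{eqdegrees} each contributes at most $4R$. Finally, $10^4\lambda^2R\le R^2$ because $\lambda\ge32$.
\end{proof}

\begin{lemma}\label{lembox}
Every separated box $A$ satisfies $|\mathcal C(A)|\le R^{48}$.
\end{lemma}
\begin{proof}
Suppose not. If we shrink one factor of $A$ to the letter that occurs most often in $\mathcal C(A)$, then $|\mathcal C(A)|$ is divided by at most $R$. Doing so for one factor after the other, we can arrange that $R^{48}<|\mathcal C(A)|\le R^{49}$. The number $d$ of factors satisfies $2\le d\le\lambda$.

Let $Y$ be uniformly distributed on $\mathcal C(A)$, and let $f(i)$ be the average of $H(Y_T)$ over all $T\subseteq[d]$ with $|T|=i$. The increment $f(i+1)-f(i)$ is the average of $H(Y_c\mid Y_T)$ over $|T|=i$ and $c\notin T$. Conditioning does not increase entropy, so the increments are non-increasing; this is Han's observation \cite{Han}. Put $j:=\lceil d/2\rceil$ and $j':=\lfloor d/2\rfloor$. Since $f(0)=0$, concavity gives
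\begin{align}\label{eqconcave}
j'\big(f(j+1)-f(j)\big)\le f(j'),\qquad f(d)\le\frac d{j'}f(j')\le3f(j').
\end{align}

Let $|T|=j$. Conditioned on a value of $Y_T$, the tuple $Y_{T^c}$ has constant weight and takes at most $R^{49}$ values. Apply Corollary \ref{corentropy} to it, and average over the value of $Y_T$ and over $T$. With \eqref{eqconcave} we get
\begin{align*}
f(d)-f(j)\le\frac34\,j'\big(f(j+1)-f(j)\big)+4j'\le\frac34f(j')+2\lambda .
\end{align*}
On the other hand, averaging Lemma \ref{lemmutual} over $T$ gives
\begin{align*}
f(j')\le f(d)-f(j)+2\lambda .
\end{align*}
Together these inequalities imply $f(j')\le16\lambda$. By \eqref{eqconcave}, $\log|\mathcal C(A)|=f(d)\le48\lambda$, a contradiction.
\end{proof}

We can now finish the proof of Lemma \ref{lemweights} by colour-coding \cite{AYZ}.

\begin{proof}[Proof of Lemma \ref{lemweights}]
For $1\le d\le\lambda$, let $\mathcal C_d$ be the set of $s\in\Sigma\cap\Omega(J)$ with $w(s)=\mu$ and $|s|=d$. Suppose that it is not empty. Colour the parties independently and uniformly with $d$ colours. For fixed $s\in\mathcal C_d$, the parties with $s_i\ne0$ receive distinct colours with probability $d!/d^d\ge e^{-d}\ge R^{-3/2}$. Fix a colouring for which this happens for at least $R^{-3/2}|\mathcal C_d|$ elements of $\mathcal C_d$.

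Let $A_c$ be the set of letters in $J$ whose party has colour $c$. Then $A=A_1\times\dots\times A_d$ is a separated box, and the elements just mentioned lie in $\mathcal C(A)$. Lemma \ref{lembox} gives $|\mathcal C_d|\le R^{49.5}$. Taking $s=0$ into account, the minimum of $w$ is attained in at most $1+\lambda R^{49.5}\le R^{50}$ points.
\end{proof}

\appendix
\section{Haar Measure and Zariski Open Sets}

In Lemma \ref{lemgeneric} we used the standard fact that a non-empty Zariski open subset of $G^k$ contains almost all of $\mathcal M^k_{\mathrm{loc}}(\h)$. It is this fact that takes us from the non-orthogonal bases of the proof back to von Neumann measurements, so we recall the argument.

The complement of the open set lies in the zero set of a non-zero regular function $f$ on $G^k$. Let $\exp$ denote the matrix exponential in each factor. Then $f\circ\exp$ is a non-zero entire function of a tuple of complex matrices. The tuples of anti-hermitian matrices are a real form of its domain, so $f\circ\exp$ does not vanish on all of them. Hence $f$ restricts to a non-zero real analytic function on the connected manifold $\mathcal M^k_{\mathrm{loc}}(\h)$. The zero set of such a function has Haar measure zero.

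\begin{thebibliography}{99}

\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Commun. Math. Phys. 318, 355 (2013).

\bibitem{KW} M. Kech and M. M. Wolf, \emph{Constrained quantum tomography of semi-algebraic sets with applications to low-rank matrix recovery}, Inf. Inference 6, 171 (2017).

\bibitem{GLFBE} D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert, \emph{Quantum state tomography via compressed sensing}, Phys. Rev. Lett. 105, 150401 (2010).

\bibitem{Liu} Y.-K. Liu, \emph{Universal low-rank matrix recovery from Pauli measurements}, Advances in Neural Information Processing Systems 24 (2011).

\bibitem{GGHSS} S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal, \emph{Nearly time-optimal pure state tomography with Pauli measurements}, arXiv:2601.04444.

\bibitem{Ma} X. Ma et al., \emph{Pure state tomography with Pauli measurements}, arXiv:1601.05379.

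\bibitem{PZD} L. Pereira, L. Zambrano and A. Delgado, \emph{Scalable estimation of pure multi-qubit states}, arXiv:2107.05691.

\bibitem{VD} F. Verdeil and Y. Deville, \emph{Pure state tomography with parallel unentangled measurements}, arXiv:2208.04013.

\bibitem{BDK} C. H. Baldwin, I. H. Deutsch and A. Kalev, \emph{Strictly-complete measurements for bounded-rank quantum-state tomography}, arXiv:1605.02109.

\bibitem{ACLN} D. Augot, A. Couvreur, J. Lavauzelle and A. Neri, \emph{Rank-metric codes over arbitrary Galois extensions and rank analogues of Reed--Muller codes}, arXiv:2006.14489.

\bibitem{AFGS} M. Agrawal, M. Forbes, S. Ghosh and N. Saxena, \emph{Small hitting-sets for tiny arithmetic circuits or: How to turn bad designs into good}, arXiv:1702.07180.

\bibitem{AGKS} M. Agrawal, R. Gurjar, A. Korwar and N. Saxena, \emph{Hitting-sets for ROABP and sum of set-multilinear circuits}, SIAM J. Comput. 44, 669 (2015).

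\bibitem{FSS} M. A. Forbes, R. Saptharishi and A. Shpilka, \emph{Pseudorandomness for multilinear read-once algebraic branching programs, in any order}, arXiv:1309.5668.

\bibitem{GKS} R. Gurjar, A. Korwar and N. Saxena, \emph{Identity testing for constant-width, and any-order, read-once oblivious arithmetic branching programs}, arXiv:1601.08031.

\bibitem{BLMSSS} S. Bhardwaj, F. Lakhani, P. Mukhopadhyay, R. Saptharishi, P. Shastri and A. K. Sinhababu, \emph{Hitting sets from derivations: Waring rank and noncommutative ABPs}, arXiv:2609.34436.

\bibitem{Iarrobino} A. Iarrobino, \emph{Compressed algebras: Artin algebras having given socle degrees and maximal length}, Trans. Amer. Math. Soc. 285, 337 (1984).

\bibitem{Han} T. S. Han, \emph{Nonnegative entropy measures of multivariate symmetric correlations}, Inform. and Control 36, 133 (1978).

\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick, \emph{Color-coding}, J. ACM 42, 844 (1995).

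\end{thebibliography}

\end{document}
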